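# Short Rules That Look Like Noise: Accuracy vs. Simplicity in Binary Databases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aragones, Gilboa, Postlewaite and Schmeidler (2003) proved that it is NP-complete to decide whether a database satisfies an exclusionary rule of given accuracy and complexity. Their proof uses attributes that hold to degree 1/2. When attributes are binary, a halving argument finds a perfectly accurate rule on at most $\log_2 n-\log_2\log_2 n+4$ attributes in every large $n\times n$ database. We show that this is essentially the best one can do efficiently, even if a very short perfect rule exists. It is W[1]-hard, under randomized reductions and with parameter $k$, to distinguish a database that has a perfect rule on $k$ attributes from one in which every pattern on up to $\log_2 n-2\log_2\log_2 n-O(1)$ attributes has almost the frequency it would have under coin tossing. If the number of attributes is unrestricted, a deterministic reduction reaches $(1/2-\varepsilon)\log_2 n$. The same construction gives lower bounds for conditional rules, regression, and parameterized set cover.

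> "Nature loves to hide." (Heraclitus, Fragment 123)

## 1 Motivation

Carla: "I have a million questionnaires, all yes-or-no. I found twenty answers that nobody gives together."

Dan: "You would have found twenty if they had all tossed coins."

Carla: "Then perhaps they did. Everything I checked looks like coin tossing."

Dan: "Try these five questions. Nobody says yes to all five."

Dan is right to dismiss Carla's rule, since twenty questions can be answered in more than a million ways. His own rule is a discovery. Chance would have produced some thirty thousand counter-examples to it, and there are none.

Aragones, Gilboa, Postlewaite and Schmeidler (2003), henceforth AGPS, explain such episodes by computational complexity: finding the best rule of a given complexity is NP-hard. Their theorems leave Carla two hopes. First, the rules in their reductions involve very many attributes, and short rules might be easier to find. Second, she does not need the best rule. Given that Dan's rule exists, she might at least find some rule, perhaps a much longer one, that does noticeably better than chance.

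This paper shows that, in the worst case and under a standard complexity assumption, both hopes fail together.

## 2 Outline

For fixed $k$, all rules on $k$ attributes can be checked in polynomial time, but the degree of the polynomial grows with $k$. The question is whether an algorithm can run in time $f(k)(nm)^{O(1)}$ on $n$ cases and $m$ attributes. The standard evidence against this is *W[1]-hardness*, which Appendix B reviews.

Section 3 states the main result, for exclusionary rules, and derives its consequences for simple and conditional rules. Section 4 treats regression. Section 5 discusses earlier work and the limits of the results. Proofs are in Appendix A. Logarithms are to base 2 unless written $\ln$.

## 3 Untargeted Learning

### 3.1 Exclusionary Rules

A *binary database* is a matrix $X\in\{0,1\}^{n\times m}$ whose rows are cases and whose columns are attributes. A *pattern* $(E,\varphi)$ consists of a set of attributes $E$ and values $\varphi:E\to\{0,1\}$. Its *frequency* $\mathrm{fr}(E,\varphi)$ is the fraction of cases that agree with $\varphi$ on $E$.

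The exclusionary rule $(E,\varphi)$ says that the pattern does not occur. Its complexity is $|E|$. On binary data, the accuracy measure of AGPS is $\theta(E,\varphi)=1-\mathrm{fr}(E,\varphi)$. A rule is *perfect* if its accuracy is 1.

Some accuracy is available in every database.

**Proposition 1** *Given a binary database and $t\le m$, one can find in polynomial time an exclusionary rule of complexity $t$ and accuracy at least $1-2^{-t}$. If $m=n\ge16$, one can find in polynomial time a perfect rule of complexity at most $\log n-\log\log n+4$.*

The problem INDUCTION of AGPS asks whether some rule of complexity at most $k$ has accuracy at least $r$. On binary data the answer is yes whenever $\min(k,m)>\log n$. Otherwise it can be found by enumeration in quasi-polynomial time. Hence their NP-completeness theorem for INDUCTION cannot be extended to binary data unless all of NP has quasi-polynomial algorithms.

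What remains is to ask whether one can improve on Proposition 1. Consider two opposite kinds of database.

A database *obeys a $k$-parity* if there are $k$ attributes, including the first, on which every case has an even number of ones. Any pattern on these attributes with an odd number of ones is then a perfect exclusionary rule.

A database is *$(t,\eta)$-flat* if every pattern with $|E|\le t$ satisfies

$$(1-\eta)\,2^{-|E|}\le \mathrm{fr}(E,\varphi)\le(1+\eta)\,2^{-|E|}.$$

**Problem HIDDEN RULE:** Given a binary database and an odd number $k\le t(n)$, distinguish between the case that the database obeys a $k$-parity and the case that it is $(t(n),\eta)$-flat. The parameter is $k$.

**Theorem 2** *For every fixed $\eta\in(0,1)$, HIDDEN RULE with*

$$t(n)=t^*(n):=\log n-2\log\log n-\log(8/\eta^2)$$

*is W[1]-hard under randomized reductions, even when $m=n$.*

Suppose, then, that Carla is told that a perfect rule on $k$ attributes exists. It is still hard for her to find any rule of complexity $t\le t^*(n)$ whose rate of counter-examples is below $(1-\eta)2^{-t}$, because such a rule would show that the database is not flat. Proposition 1 gives her the rate $2^{-t}$. For perfect rules, the upper and lower bounds differ by an additive $\log\log n+O(1)$.

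Randomness can be removed at the price of a factor of two and a wider database.

**Theorem 3** *For every fixed $\eta\in(0,1)$ and $\varepsilon\in(0,1/2)$, HIDDEN RULE with $t(n)=(1/2-\varepsilon)\log n$ and unrestricted $m$ is W[1]-hard under deterministic reductions.*

Both theorems rest on a result about linear dependence. For an integer $p\ge3$, put

$$L=8p+1,\qquad k=1+p(p-1)L^{p-2}.$$

Both numbers are odd.

**Theorem 4** *Let $G$ be a graph with at least one edge and with $N$ vertices, where $N$ exceeds a suitable computable function of $p$. In time $N^{O(1)}$ one can construct a matrix $A$ with entries in $\{0,1,-1\}$, at most $N^4$ rows, between $N^{1/3}$ and $N^4$ columns, and at most $2L^2+1$ non-zero entries per column. Its first column is a unit vector $e_0$, and:*

*(i) if $G$ has a clique of size $p$, then some $k-1$ other columns sum to $L^{p-2}e_0$;*

*(ii) if it has none, then every set of at most $h$ columns is linearly independent over every field.*

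*A randomized construction achieves $h=\lfloor N^{1/(3p)}\rfloor$, with (i) holding always and (ii) with probability at least $1-1/N$. A deterministic construction achieves $h=\lfloor(\log N)^{1/(8p)}\rfloor$.*

The important feature is that $h$ grows with $N$ while $k$ does not.

The idea is to give each vertex a signature, a vector with $L$ ones and length about $N^{1/p}$. The tensor product of $p$ signatures then has polynomial length and boundedly many ones, so a clique can be described by few columns. The signatures are also chosen so that any $h$ of them are linearly independent. A short dependence mentions few vertices, and so it can be decoded into a clique.

### 3.2 Simple Exclusionary Rules

A rule is *simple* if $\varphi\equiv1$. Since $k$ is odd, a $k$-parity yields a perfect simple rule. Associate with each attribute the set of cases in which it equals 0. Perfect simple rules are then exactly the covers of the set of cases, and Theorem 2 gives the following.

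**Corollary 5** *Given $n$ subsets of an $n$-element set, it is W[1]-hard under randomized reductions to distinguish between the case that $k$ of them form a cover and the case that every cover needs at least $\log n-2\log\log n-O(1)$ of them.*

In the first case the greedy algorithm finds a cover of size at most $k\ln n+1$. The dependence on $n$ in Corollary 5 is therefore optimal, up to a factor that depends only on $k$.

### 3.3 Conditional Rules

A conditional rule says that the pattern $(E,\varphi)$ implies the value $b$ for an attribute $j\notin E$. Its complexity is $|E|+1$. On binary data, its accuracy is the fraction of cases with $x_{ij}=b$ among those that display the pattern. (The formula printed in AGPS measures disagreement with $b$. Replacing $b$ by $1-b$ converts one convention into the other.)

Under a $k$-parity, the most frequent pattern on $k-1$ of its attributes determines the remaining one. In a flat database, the two extensions of a pattern by one attribute have frequencies in a ratio of at most $(1+\eta)/(1-\eta)$. Theorem 2 therefore gives:

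**Corollary 6** *For fixed $\eta\in(0,1)$, it is W[1]-hard under randomized reductions to distinguish between square binary databases in which*

*(a) some conditional rule of complexity $k$ is perfect and applies to at least a fraction $2^{1-k}$ of the cases, and those in which*

*(b) every conditional rule of complexity at most $t^*(n)$ has accuracy at most $(1+\eta)/2$.*

## 4 Targeted Learning

### 4.1 Non-Parametric Regression

Let the first attribute be the predicted variable $Y$. Under a $k$-parity, $Y$ is a function of $k-1$ other attributes. In a $(t,\eta)$-flat database, the conditional mean of $Y$ given any $t-1$ or fewer other attributes lies within $\eta/2$ of $1/2$. Hence:

**Corollary 7** *For fixed $\eta\in(0,1)$, it is W[1]-hard under randomized reductions to distinguish between binary databases in which $k-1$ variables predict $Y$ without error, and those in which every function of at most $t^*(n)-1$ other variables has mean squared error at least $(1-\eta^2)/4$.*

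The constant prediction $1/2$ has mean squared error $1/4$.

### 4.2 Linear Regression

For linear rules the gap is polynomial rather than logarithmic. Here the predictors are integers written in binary notation.

**Theorem 8** *For fixed $\eta\in(0,1)$, it is W[1]-hard under randomized reductions to distinguish between integer databases in which at most $k$ predictors achieve $R^2=1$, and those in which every set of at most $(n+m)^{1/(13\log k)}$ predictors has $R^2\le\eta$.*

## 5 Conclusion

### 5.1 Related Literature

Proposition 1 is a version of a classical counting argument for independent families of sets (Kleitman and Spencer (1973)). Papadimitriou and Yannakakis (1996) study problems whose solutions have logarithmic size. Alon et al. (2007) derive hardness of testing almost $k$-wise independence from the hidden clique assumption, which concerns random instances. The assumptions used here concern worst-case complexity only.

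The closest lower bounds are for set cover. When the optimum is large, the approximation threshold is $\ln n$ (Dinur and Steurer (2014)). With the optimum $k$ as parameter, Chen and Lin (2019) ruled out constant ratios, and Karthik, Laekhanukit and Manurangsi (2019) ruled out $(\log n)^{1/\mathrm{poly}(k)}$. Lin (2019) reached roughly $(\log n/\log\log n)^{1/k}$ under the Exponential Time Hypothesis. Koch, Strassle and Tan (2023) carry such bounds over to the learning of functions of few variables.

A preprint of Guruswami and Ren (2026), cited here from memory, reaches $\log n/\log\log n$ by hashing the few labels that a small cover can mention. The signatures in Theorem 4 are a linear counterpart of that idea. Corollary 5 removes the $\log\log n$, using randomized reductions. Theorem 2 says more than any bound on covers: it controls the frequency of every pattern, from both sides, with the optimal leading constant in $t$.

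Finding few dependent columns over $\mathbb F_2$ is known as EVEN SET. Bhattacharyya et al. (2021) proved it W[1]-hard to approximate within every constant factor, and Bennett et al. (2023) extended this to all finite fields. Both use randomized reductions. Theorem 4 gives a gap that, for fixed $k$, is a power of the size of the matrix. It also gives a deterministic reduction with an unbounded gap. For linear regression, Foster, Karloff and Thaler (2015) prove strong inapproximability when the number of predictors in the good rule grows with the input.

Several tools are borrowed. Isolation implies linear independence as in expander codes (Sipser and Spielman (1996)). Linear independence yields stochastic independence as in Alon, Babai and Itai (1986). The deterministic signatures combine generic polynomials, in the spirit of Bukh (2015), with annihilating polynomials, in the spirit of Heintz and Schnorr (1980).

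### 5.2 Discussion

Theorem 2 is nearly exact about the quality of the rules that can be found efficiently. It is not exact about running time. Since $\log k=\Theta(p\log p)$, the clique lower bound of Chen et al. (2006) rules out time $f(k)\,n^{o(\log k/\log\log k)}$ under the randomized Exponential Time Hypothesis, whereas enumeration takes time $n^{O(k)}$. In particular, we do not prove the conjecture in Koch, Strassle and Tan (2023), which asks for a set cover gap of order $k$ versus $k\log n$ against time $n^{o(k)}$.

All the bounds concern worst-case databases, and the values of $k$ in the reductions, though independent of $n$, are large. The databases of Theorem 8 also have very large entries.

### 5.3 Implications

AGPS observe that two people with the same data may disagree because they have noticed different rules. The results here show how wide the disagreement can be. Dan may know a rule that is short, has no exceptions, and is easy to check. Yet, under the complexity assumption, Carla has no efficient general method for telling his database from one in which no rule of almost logarithmic length does noticeably better than chance.

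## Appendix A: Proofs

All reductions start from CLIQUE, with a graph on $N$ vertices and clique size $p\ge3$. We may assume that the graph has an edge and that $\eta$ and $\varepsilon$ are rational. "For large $N$" means that $N$ exceeds a computable function of $p$, $\eta$ and $\varepsilon$. This can always be arranged by adding isolated vertices.

**Proof of Proposition 1:**

Go through the first $t$ attributes. For each, choose a value taken by at most half of the remaining cases, and keep only those cases. At most $n2^{-t}$ cases remain, which proves the first claim.

For the second, take $t=\lceil\log(2n/\log n)\rceil\le\log n-\log\log n+2$. At most $(\log n)/2$ cases remain, so the attributes have at most $\sqrt n$ different restrictions to them. Since $n-t>\sqrt n$, two unused attributes agree on all remaining cases. Assign 0 to one and 1 to the other. The resulting pattern on $t+2$ attributes never occurs. □

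**Proof of Theorem 2:**

Take the randomized matrix $A$ of Theorem 4 and reduce it modulo 2. Let it have $D$ rows and $m$ columns. Form $n=m$ cases $zA$, with the row vectors $z\in\mathbb F_2^D$ drawn independently and uniformly. For large $N$ we have $k\le t^*(n)\le\log n\le h$.

If $G$ has a $p$-clique, then, as $L$ is odd, $k$ columns including the first sum to zero modulo 2. The database obeys a $k$-parity.

Suppose there is no $p$-clique and that (ii) holds. Fix a pattern with $|E|\le t^*(n)$. The columns in $E$ are linearly independent, so the restriction of $zA$ to $E$ is uniform. The number of cases that display the pattern is therefore binomial, with mean

$$\mu=n2^{-|E|}\ge 8\eta^{-2}\log^2 n.$$

By the Chernoff bound, it deviates from $\mu$ by more than $\eta\mu$ with probability at most

$$2\exp(-\eta^2\mu/3)\le2\exp(-\tfrac83\log^2 n).$$

There are at most $(2n+1)^{\log n}\le\exp(2\log^2 n)$ such patterns. Allowing also for the failure of (ii), the database is $(t^*(n),\eta)$-flat with probability at least $1-1/N-2\exp(-\tfrac23\log^2n)$. This exceeds $2/3$ for large $N$. □

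**Proof of Theorem 3:**

We use the following result of Naor and Naor (1993), with the size bound of Alon, Goldreich, Håstad and Peralta (1992). Given $w\le D$ and $\beta\in(0,1)$, one can construct, in time polynomial in $D$ and $1/\beta$, a list of $O((w\log D/\beta)^2)$ vectors $z\in\mathbb F_2^D$ with this property: for every non-zero $v$ with at most $w$ ones, the average of $(-1)^{z\cdot v}$ over the list has absolute value at most $\beta$.

Take the deterministic matrix $A$ of Theorem 4 modulo 2, with $D$ rows and columns $A_j$. Set $w=h(2L^2+1)$ and $\beta=\eta2^{-h}$. Let the cases be the vectors $zA$, for $z$ in the list. Repeating the list if necessary, assume $n\ge2^h$. A $p$-clique gives a $k$-parity as before.

Suppose there is no $p$-clique, and let $|E|\le h$. For each non-empty $S\subseteq E$, the vector $v_S=\sum_{j\in S}A_j$ is non-zero and has at most $w$ ones. Moreover,

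$$\mathrm{fr}(E,\varphi)=2^{-|E|}\sum_{S\subseteq E}(-1)^{\sum_{j\in S}\varphi(j)}\;\mathbb E_z(-1)^{z\cdot v_S}.$$

The empty set contributes $2^{-|E|}$. The other terms together contribute at most $\beta\le\eta2^{-|E|}$ in absolute value. So the database is $(h,\eta)$-flat.

Finally, $h\le\log n\le2h+O(\log(hL^2\eta^{-1}\log N))$. For fixed $p$ and $\eta$, the last term is $o(h)$. Hence $k\le(1/2-\varepsilon)\log n\le h$ for large $N$. □

**Proof of Theorem 4:**

Write $[N]=\{1,\dots,N\}$. Call maps $f_1,\dots,f_L:[N]\to[q]$ *$h$-isolating* if, for every non-empty $S\subseteq[N]$ with $|S|\le h$, some $f_i$ takes some value exactly once on $S$.

**Lemma 9** *For large $N$, one can construct in polynomial time maps $f_1,\dots,f_L:[N]\to[q]$, with $N\le q^p\le N^{3/2}$, that are $h$-isolating*

*(a) with probability at least $1-1/N$, for $h=\lfloor N^{1/(3p)}\rfloor$;*

*(b) deterministically, for $h=\lfloor(\log N)^{1/(8p)}\rfloor$.*

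We first derive the theorem from the lemma.

*Signatures.* Let $I=[L]\times[q]$. The signature of a vertex $u$ is the vector $\sigma(u)\in\{0,1\}^I$ whose $L$ ones are at the positions $(i,f_i(u))$.

If the maps are $h$-isolating, the signatures of any $h$ or fewer vertices are linearly independent over every field. Indeed, among the vertices with non-zero coefficients in a linear combination, one has a 1 in a position where all the others have 0.

*The matrix.* Let $P_1,\dots,P_T$, with $T=p(p-1)$, be the ordered pairs of distinct elements of $[p]$. There is an *ordinary column* for each choice of

- a pair $P=(a,b)$,
- an ordered pair $(u,v)$ of adjacent vertices, and
- an index $s_c\in I$ for every $c\in[p]\setminus\{a,b\}$.

The *tensor* of this column is the $p$-fold tensor product with $\sigma(u)$ in position $a$, with $\sigma(v)$ in position $b$, and with the unit vector of $s_c$ in each other position $c$. It is a 0–1 vector indexed by $I^p$, with $L^2$ ones.

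The rows of $A$ consist of a row numbered 0 and $T-1$ blocks, each indexed by $I^p$. A column belonging to $P_i$ carries its tensor in block $i$ if $i<T$, and minus its tensor in block $i-1$ if $i>1$. It has a 1 in row 0 if $i=1$. Its other entries are zero. In front of the ordinary columns we place $e_0$, the unit vector of row 0.

Each dimension of $A$ is at most $1+p^2N^2(Lq)^p\le N^4$ for large $N$. There are at least $q^{p-2}\ge N^{1/3}$ columns, and each has at most $2L^2+1$ non-zero entries.

Given coefficients for the columns, let $M_P$ be the corresponding linear combination of the tensors of the columns belonging to $P$. The combination of columns vanishes on all the blocks exactly when

$$M_{P_1}=M_{P_2}=\dots=M_{P_T}.\tag{1}$$

*Proof of (i).* Let $x_1,\dots,x_p$ be a clique. For each $P=(a,b)$, give coefficient 1 to the $L^{p-2}$ columns with $(u,v)=(x_a,x_b)$ and with each $s_c$ in the support of $\sigma(x_c)$. Then

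$$M_P=\sigma(x_1)\otimes\dots\otimes\sigma(x_p)$$

for every $P$, so (1) holds. Row 0 sums to $L^{p-2}$, and $TL^{p-2}=k-1$ columns have been used. This argument does not require the maps to be isolating.

*Proof of (ii).* Let the maps be $h$-isolating. Suppose that at most $h$ columns have a non-trivial dependence over a field $F$. We show that $G$ has a $p$-clique.

Call a column *used* if its coefficient is non-zero. Some ordinary column is used, since $e_0\ne0$. For $a\in[p]$, let $U_a$ be the set of vertices that used columns place in position $a$. Then $|U_a|\le h$, so the signatures of these vertices are distinct and independent. Extend them to a basis $\mathcal B_a$ of $F^I$.

Consider a pair $P=(a,b)$ that has a used column. The tensors of its used columns are distinct members of one basis of $(F^I)^{\otimes p}$: the product of $\mathcal B_a$, $\mathcal B_b$, and the standard basis in the other positions. Hence $M_P\neq0$. By (1), all the $M_P$ equal the same non-zero tensor $M$.

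Now expand $M$ in the basis $\mathcal B_1\otimes\dots\otimes\mathcal B_p$. Choose a basis element $y_1\otimes\dots\otimes y_p$ whose coefficient is non-zero.

Take any pair $(a,b)$. Every tensor that contributes to $M_{(a,b)}$ has, in positions $a$ and $b$, basis vectors $\sigma(u)\in\mathcal B_a$ and $\sigma(v)\in\mathcal B_b$, where $u\in U_a$ and $v\in U_b$ are adjacent. Expanding its other factors leaves these two unchanged. Since $M=M_{(a,b)}$, it follows that $y_a=\sigma(u)$ and $y_b=\sigma(v)$ for some such $u$ and $v$.

As $\sigma$ is one-to-one on $U_a$, the vector $y_a$ determines a single vertex $x_a\in U_a$, whichever $b$ is considered. The vertices $x_1,\dots,x_p$ are therefore pairwise adjacent, and form a clique. □

**Proof of Lemma 9:**

(a) Let $q=\lceil N^{1/p}\rceil$, and choose all values $f_i(u)$ independently and uniformly. For large $N$ we have $4h\le\sqrt q$.

Fix a set $S$ of size $j$, with $2\le j\le h$. If $f_i$ takes no value exactly once on $S$, then at least $j/2$ members of $S$ repeat the value of an earlier member. This has probability at most $2^j(j/q)^{j/2}\le q^{-j/4}$. It happens for all $L>8p$ maps with probability at most $q^{-2pj}\le N^{-2j}$. Summing over $S$ bounds the failure probability by $\sum_{j\ge2}N^{-j}\le1/N$.

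(b) Let $K$ be the algebraic closure of $\mathbb F_2$. Consider tuples $f=(f_1,\dots,f_L)$ of polynomials over $K$ in $p$ variables, of degree less than $h$ in each variable. A tuple has $d=Lh^p$ coefficients. For large $N$ we have $h\ge L$, and so

$$d^3\le h^{4p}\le\sqrt{\log N}.$$

Call $f$ *bad* if there are distinct points $x_1,\dots,x_j\in K^p$, with $2\le j\le h$, on which no $f_i$ takes any value exactly once. We shall find a tuple that is not bad.

*Step 1: covering the bad tuples.* Let $f$ be bad, with points $x=(x_1,\dots,x_j)$. Each $f_i$ is constant on the classes of a partition of $[j]$ into classes of size at least 2. Equating its value at each point with its value at the first point of the same class gives $\ell_i$ homogeneous linear equations on its coefficients, where $j/2\le\ell_i<h$.

These equations are independent. Indeed, a product of $j-1$ affine factors can vanish at all the points but one, so the values of $f_i$ at the $j$ points can be prescribed freely.

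Split the coefficients of $f_i$ into vectors $\alpha_i$ and $\gamma_i$, so that the equations read $B_i(x)\alpha_i=C_i(x)\gamma_i$ with $B_i(x)$ invertible of order $\ell_i$. With $z_i=\gamma_i/\det B_i(x)$, Cramer's rule gives

$$\alpha_i=\operatorname{adj}(B_i(x))\,C_i(x)\,z_i,\qquad\gamma_i=\det(B_i(x))\,z_i.$$

Thus $f=\Gamma(x,z_1,\dots,z_L)$, where $\Gamma$ is a polynomial map with coefficients in $\mathbb F_2$ and degree at most $ph^2\le d$. The number of its variables is

$$jp+d-\sum_i\ell_i\le d+jp-jL/2\le d-1.$$

The map $\Gamma$ depends only on $j$, the partitions, and the splittings. There are $2^{O(d^2)}$ such choices, and we list them all. Every bad tuple lies in the image of a listed map.

*Step 2: an equation for each image.* Let $\Delta=d^{2d}$. For each listed $\Gamma$, we seek a non-zero polynomial $Q_\Gamma$ over $\mathbb F_2$ in $d$ variables, of degree less than $\Delta$ in each, such that $Q_\Gamma\circ\Gamma$ is the zero polynomial.

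This is a homogeneous linear system in $\Delta^d$ unknowns. The composition has degree less than $d^2\Delta$, so there are at most $(d^2\Delta)^{d-1}<\Delta^d$ equations. A non-zero solution exists, and Gaussian elimination finds one.

*Step 3: avoiding the equations.* The product of all the $Q_\Gamma$ is a non-zero polynomial that vanishes at every bad tuple. Its degree in each variable is less than $2^r$, for some $r=O(d^2)$. It is therefore non-zero at some point of $\mathbb F_{2^r}^{\,d}$, which exhaustive search finds. This point is a tuple $f$ that is not bad. Steps 1–3 take time $2^{O(d^3)}=N^{o(1)}$.

*Step 4: the maps.* Let $q$ be the least power of $2^r$ with $q^p\ge N$. Then $q^p\le2^{rp}N\le N^{3/2}$ for large $N$. Construct $\mathbb F_q$ as an extension of $\mathbb F_{2^r}$, in time polynomial in $q$, and identify $[N]$ with a subset of $\mathbb F_q^p$. Each $f_i$ maps this subset into $\mathbb F_q$. Since $f$ is not bad, these maps are $h$-isolating. □

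**Proof of Theorem 8:**

Take the randomized matrix of Theorem 4 over the reals. Let $a$ be row 0 of the ordinary columns, and let $B$ consist of their other rows. Put $\Lambda=2L^2h$ and $W=\lceil h\Lambda^h/\eta\rceil$, an integer of polynomial length. Define

$$X=\begin{pmatrix}a\\ WB\end{pmatrix},\qquad Y=e_0.$$

The database consists of these cases and their negatives. All variables then have mean zero, and for a set $S$ of predictors,

$$R^2_S=\max_\beta\frac{(a\beta)^2}{(a\beta)^2+W^2\|B\beta\|^2},$$

where $\beta$ ranges over the vectors supported on $S$ with $X\beta\ne0$.

If $G$ has a $p$-clique, (i) gives $R^2=1$ with $k-1$ predictors.

Otherwise, assume (ii) and let $1\le|S|\le h-1$. The columns in $S$, together with $e_0$, are independent, so the submatrix $B_S$ has full column rank. The integer matrix $B_S^{\top}B_S$ therefore has determinant at least 1. Its trace is at most $\Lambda$, so its least eigenvalue is at least $\Lambda^{-h}$. Since $(a\beta)^2\le h\|\beta\|^2$, we obtain

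$$R_S^2\le h\Lambda^h/W^2\le\eta.$$

Finally, $N^{1/3}\le n+m\le3N^4$ and $p\le\log k$. Hence $k\le(n+m)^{1/(13\log k)}\le h-1$ for large $N$. □

## Appendix B: Parameterized Complexity

A problem with a parameter $k$ is **fixed-parameter tractable** if it can be solved in time $f(k)s^{O(1)}$, where $s$ is the size of the input and $f$ is computable. The exponent may not depend on $k$.

**CLIQUE** asks whether a graph has $p$ pairwise adjacent vertices. With parameter $p$, it is complete for the class **W[1]** (Downey and Fellows (1995)). It is widely believed not to be fixed-parameter tractable, even by randomized algorithms.

The problem of distinguishing two kinds of input is **W[1]-hard** if a fixed-parameter algorithm maps graphs with a $p$-clique to inputs of the first kind, and all other graphs to inputs of the second kind. The new parameter must be bounded by a computable function of $p$. A fixed-parameter algorithm for such a problem would give one for CLIQUE.

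A **randomized reduction** need only succeed with probability $2/3$, and then yields a randomized algorithm for CLIQUE. The randomized reductions in this paper always succeed when a clique exists.
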